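# A Sharp Small-Gain Theorem for Distributed Output Filtering in Networks of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost, in the worst case, when a network is filtered in a distributed way. The subsystems are arbitrary discrete-time stochastic systems with independent initial states and square-integrable outputs. Neighbors may be coupled in any way through their measurements, and through their true outputs with a Lipschitz gain $\gamma$, normalized by additive Gaussian sensor and input noises. We compare the mean-square output error, summed over the nodes and over $T$ time steps, with that of the centralized filter with a latency of $\delta\in(0,1)$ sampling periods. For any fixed number $\nu\ge1$ of communication rounds per step, the best ratio that can be guaranteed over all graphs and subsystems is exactly $\sum_{t<T}(\gamma^2/\delta)^t$. It is achieved by a filter that uses one round and only local models. Hence, a guarantee independent of the graph and the horizon exists if and only if $\gamma^2<\delta$. No stability, observability or mixing is assumed. The networks that approach the bound have large degree and output dimension. We also give upper and lower bounds for each given graph. For linear Gaussian subsystems with $2\gamma^2<1$, no latency is needed: local Kalman filters are within a factor $1/(1-2\gamma^2)$ of the centralized Kalman filter.

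## 1. Introduction

Distributed estimation is needed in vehicle formations, power grids, sensor networks and other systems that are too large for a fusion center. Each subsystem measures its own output, communicates with its neighbors, and has to track its own variables. The basic questions are how far such a scheme can fall behind the centralized filter, and how many communication rounds per time step are worth using. This paper studies these questions in the worst case over all subsystem dynamics.

Many distributed Kalman filters rely on consensus or other inner iterations [2, 3]. Marelli, Zamani and Fu [1] found a class of networks in which one exchange is enough. If linear subsystems are coupled only through their *measured* outputs, each node can treat the measurements of its neighbors as known inputs. Its local Kalman filter then coincides with the centralized one, provided that the initial states are uncorrelated.

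Physical couplings, however, act through the *true* outputs, which no node knows. For linear networks of this kind, there are stability conditions for partition-based filters [4] and algebraic conditions for exact optimality [5]. There are also size-independent approximation results for control and filtering under uniform detectability and further regularity conditions [6, 7]. For nonlinear networks, it is common to replace the unknown signals by the neighbors' estimates [8]. The standard guarantees for factored and block filters require mixing [9] or weak interactions [10]. Entropy arguments have been used to avoid such conditions in filter stability problems for translation-invariant models [11]. The work closest to our results on given graphs is that of El Alaoui and Montanari [12]. For static problems with finite alphabets and side information, they show that local estimators are nearly optimal on amenable graphs, and that they can fail on random regular graphs.

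We study a filter with the architecture of [1], in which the neighbors' output estimates are also treated as known inputs. We show that the ratio between its total output error and that of a centralized filter with latency $\delta$ is bounded in terms of $\gamma^2/\delta$ and the horizon only. Here $\gamma$ is the gain of the coupling through true outputs, relative to the Gaussian sensor and input noises. The case $\gamma=0$ contains the networks of [1]. Our main result, Theorem 10, states that this bound is exactly minimax over all graphs and all subsystems with independent initial states. No protocol improves it, even with any fixed number of rounds, unlimited messages and knowledge of the whole model. On a particular graph more rounds can help, and Theorem 12 bounds their benefit from both sides. Theorem 14 removes the latency for linear Gaussian subsystems. In the nonlinear case this is impossible.

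The upper bounds use the relation between mismatched estimation and relative entropy due to Verdú [14] (see also [15]), together with Finner's inequality [16]. Clark, Ocone and Coumarbatch [13] used relative entropy in a similar way to bound the output error of a wrongly initialized filter. In our setting the relative entropy is itself bounded by the error of the filter, which closes a small-gain loop. The lower bounds apply the standard first and second moment methods for orthogonal signals to networks designed for this purpose.

Section 2 describes the network. Sections 3 and 4 present the centralized and distributed filters. Section 5 contains the results and their proofs. Section 6 gives examples, and Section 7 concludes.

## 2. System Description

Let $G=(V,E)$ be a finite simple undirected graph, and let $\mathcal N_i$ be the set of neighbors of node $i$. For $k\ge1$, subsystem $i$ is given by

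$$x_{k+1}^{(i)}=a_k^{(i)}\big(x_k^{(i)},z_k^{(i)},y_k^{\mathcal N_i\cup\{i\}},\xi_k^{(i)}\big),\tag{1}$$

$$y_k^{(i)}=s_k^{(i)}+v_k^{(i)},\qquad s_k^{(i)}=h_k^{(i)}\big(x_k^{(i)}\big),\tag{2}$$

and its input is

$$z_k^{(i)}=f_k^{(i)}\big(x_k^{(i)},s_k^{\mathcal N_i}\big)+w_k^{(i)}.\tag{3}$$

A set as a superscript selects the corresponding nodes, and a variable without a superscript stacks all nodes. The states lie in standard Borel spaces, the signals $s,y,z$ are finite-dimensional, and all maps are measurable.

The noises $v_k^{(i)}$ and $w_k^{(i)}$ are standard Gaussian, and $\xi_k^{(i)}$ has an arbitrary law. All noises are mutually independent and independent of $x_1$. We assume that $\mathbb E|s_k|^2<\infty$ for every $k$. The initial state has law $\mu$ with marginals $\mu_i$, and we assume that the relative entropy

$$\mathcal I=D\Big(\mu\,\Big\|\,\bigotimes_i\mu_i\Big)$$

is finite. Thus, $\mathcal I=0$ means that the initial states are independent. We write $\varphi$ for the standard Gaussian density in any dimension, and $|u|_\Gamma^2=u^\top\Gamma u$.

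**Definition 1.** The network has *gain at most* $\gamma$ if there are matrices $\Gamma_{ij}\ge0$ such that, for all $i,j,k,x,s,\bar s$,

$$\big|f_k^{(i)}(x,s)-f_k^{(i)}(x,\bar s)\big|^2\le\sum_{l\in\mathcal N_i}\big|s^{(l)}-\bar s^{(l)}\big|^2_{\Gamma_{il}},\qquad\sum_{l\in\mathcal N_j}\Gamma_{lj}\le\gamma^2I.\tag{4}$$

**Remark 2.** Suppose that $f^{(i)}_k$ has Lipschitz constant $\ell_{ij}$ in $s^{(j)}$. By the Cauchy–Schwarz inequality, one can take $\gamma^2$ to be the largest row sum of $[\ell_{ij}]$ times its largest column sum. General positive definite noise covariances $Q_i$ and $R_i$ are covered by rescaling. A linear coupling matrix $M_{ij}$ then has $\ell_{ij}=\|Q_i^{-1/2}M_{ij}R_j^{1/2}\|$. The gain does not involve the internal dynamics or the coupling through measurements.

## 3. Centralized Filter

Let $Y_k=(y_1,\dots,y_k)$. For $\tau\in(0,1]$ and an independent standard Gaussian vector $v_k'$, put

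$$y_k(\tau)=y_k+\sqrt{1/\tau-1}\;v_k'.$$

This is a measurement of $s_k$ with noise covariance $I/\tau$. For $\delta\in[0,1)$, define

$$J_T(\delta)=\sum_{k=1}^T\mathbb E\,\big|s_k-\mathbb E\big(s_k\mid Y_{k-1},y_k(1-\delta)\big)\big|^2.\tag{5}$$

Then $J_T(0)$ is the error of the optimal centralized filter. We call $\delta$ the *latency*, for the following reason. If a sensor averages a held output in white noise over one sampling period, then $y_k(1-\delta)$ is its reading a fraction $\delta$ of the period before the end. All earlier measurements are available in full.

**Definition 3.** A *$\nu$-round protocol* is a rule in which the estimate of $s_k^{(i)}$ is a function of the measurements $y_l^{(j)}$ with $l\le k$ and $\operatorname{dist}(i,j)\le\nu(k-l+1)$, and of randomness independent of the network. Let $J_T^{P}$ be the mean-square error of protocol $P$, summed over all nodes and $k\le T$. For fixed $\gamma$, $\delta$ and $\nu$, put

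$$\varrho_T(G)=\sup\ \inf_P\ \frac{J_T^P}{J_T(\delta)}.\tag{6}$$

The supremum is over all networks on $G$ with gain at most $\gamma$, $\mathcal I=0$ and $J_T(\delta)>0$.

This covers every algorithm that exchanges messages between neighbors $\nu$ times per step. The protocol may depend on the entire model, and its memory and messages are unrestricted.

## 4. Distributed Filter

The basic scheme runs one filter per node. To make use of additional rounds, we also allow filters on overlapping groups of nodes.

**Definition 4.** A *fractional partition* is a family of sets $S\subset V$, called blocks, with weights $\alpha_S>0$ such that $\sum_{S\ni i}\alpha_S=1$ for every $i$. Its *cut* is

$$\varepsilon=\max_{i\in V,\ j\in\mathcal N_i}\ \sum_{S\ni i,\ S\not\ni j}\alpha_S,$$

with $\varepsilon=0$ if there are no edges. We let $\varepsilon_G(r)$ be the smallest cut attainable with blocks of diameter at most $r$, where distances are measured in $G$.

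Fix a fractional partition and $\delta\in(0,1)$. Let $\hat s_k$ denote the distributed estimate. For $i\in S$, let $f_k^{(i,S)}(x^S)$ be $f_k^{(i)}$ with $s^{(j)}=h_k^{(j)}(x^{(j)})$ for $j\in S$, and with $s^{(j)}$ replaced by $\hat s_k^{(j)}$ for $j\notin S$. Each block starts from $\pi^S_{1|0}=\bigotimes_{i\in S}\mu_i$ and repeats the following steps.

1. **Update:**
$$\pi^S_{k|k}(dx)=\frac{\varphi\big(y_k^S-h_k^S(x)\big)\,\pi^S_{k|k-1}(dx)}{q_k^S(y_k^S)},\qquad q_k^S(y)=\int\varphi\big(y-h_k^S(x)\big)\,\pi^S_{k|k-1}(dx).\tag{7}$$

2. **Estimation:** Let $m_k^S(\tau,y)$ be the posterior mean of $h_k^S(x)$, under the prior $\pi^S_{k|k-1}$, given a measurement $y$ with noise covariance $I/\tau$. Put
$$\hat s_k^{(i)}=\sum_{S\ni i}\frac{\alpha_S}{\delta}\int_{1-\delta}^1\!\int\Big[m_k^S\big(\tau,\,y_k^S+\sqrt{1/\tau-1}\,u\big)\Big]^{(i)}\varphi(u)\,du\,d\tau.\tag{8}$$

3. **Prediction:** Obtain $\pi^S_{k+1|k}$ by propagating $\pi^S_{k|k}$ through (1) and (3), with $f_k^{(i,S)}$ in place of $f_k^{(i)}$. The values of $y_k$ and $\hat s_k$ are treated as known constants.

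Thus, (8) is a smoothed local posterior mean. We write $J_T^\star=\sum_{k\le T}\mathbb E|s_k-\hat s_k|^2$ and $J_0^\star=0$.

**Remark 5.** With blocks of diameter at most $\nu-1$, this is a $\nu$-round protocol. Each node runs the filters of the blocks that contain it, and at time $k$ the pairs $(y_k^{(j)},\hat s_{k-1}^{(j)})$ are relayed over $\nu$ hops. When all blocks are single nodes, we speak of the *one-round filter*. It has $\varepsilon\le1$, and each node needs only its own model.

## 5. Optimality analysis

Section 5.1 bounds the error of the filter. Sections 5.2 and 5.3 show that the bound is minimax. Sections 5.4 and 5.5 treat given graphs and linear subsystems.

### 5.1. A bound on $J_T^\star$

Let $p_k$ be the true conditional density of $y_k$ given $Y_{k-1}$, and put

$$R_k=\mathbb E\log\frac{p_k(y_k)}{\prod_Sq_k^S(y_k^S)^{\alpha_S}}.$$

By Lemma 17 in the Appendix, the denominator has integral at most one. Hence, the negative part of the logarithm is integrable, and $R_k\in[0,\infty]$. The next two lemmas bound $R_k$ and the estimation error in terms of each other.

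**Lemma 6.** *Let $\hat s_k$ be any function of $Y_k$, used in the prediction step. If $J^\star_{T-1}<\infty$, then*

$$\sum_{k=1}^TR_k\le\mathcal I+\frac{\gamma^2\varepsilon}{2}J^\star_{T-1}.$$

*Proof.* There are three steps.

Step 1) Let $\omega_i$ collect $x_1^{(i)}$ and the variables $\xi_k^{(i)},z_k^{(i)}$ for $k<T$. Let $\lambda_i$ be the product of $\mu_i$, the laws of the $\xi_k^{(i)}$, and Lebesgue measure for the $z_k^{(i)}$. Once $Y_T$ is fixed, (1) makes the states of node $i$ functions of $\omega_i$ alone. With respect to $\bigotimes_i\lambda_i$ and Lebesgue measure, $(\omega,Y_T)$ has density

$$F=\frac{d\mu}{d\bigotimes_i\mu_i}\ \prod_{k\le T}\varphi(y_k-s_k)\prod_{k<T}\varphi(z_k-f_k).$$

For each block, define

$$F_S=\prod_{i\in S}\ \prod_{k\le T}\varphi\big(y_k^{(i)}-s_k^{(i)}\big)\prod_{k<T}\varphi\big(z_k^{(i)}-f_k^{(i,S)}\big).$$

For fixed $Y_T$, the estimates $\hat s_k$ are constants. Hence, $F_S$ depends only on $(\omega_i)_{i\in S}$. This is the decoupling that underlies [1]. The integral of $F_S$ against $\bigotimes_{i\in S}\lambda_i$ is the likelihood of the data in the model used by block $S$. It therefore equals the product $Z_S=\prod_{k\le T}q_k^S(y_k^S)$ of the normalizing constants in (7).

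Step 2) Let $Z=\prod_{k\le T}p_k(y_k)$ be the density of $Y_T$. Applying Lemma 17 to the integral over $\omega$ gives

$$\mathbb E\left[\frac{\prod_SF_S^{\alpha_S}}{F}\cdot\frac{Z}{\prod_SZ_S^{\alpha_S}}\right]\le\int Z\,dY_T=1.$$

By Jensen's inequality,

$$\sum_{k\le T}R_k\le\mathbb E\log\frac{F}{\prod_SF_S^{\alpha_S}},\tag{9}$$

provided that the last logarithm is integrable. This is verified next.

Step 3) Put $b_k^{(i,S)}=f_k^{(i)}-f_k^{(i,S)}$. By (4) and Definition 4,

$$\sum_S\alpha_S\sum_{i\in S}\big|b_k^{(i,S)}\big|^2\le\varepsilon\sum_i\sum_{j\in\mathcal N_i}\big|s_k^{(j)}-\hat s_k^{(j)}\big|_{\Gamma_{ij}}^2\le\gamma^2\varepsilon\,|s_k-\hat s_k|^2.\tag{10}$$

The measurement factors cancel in (9), so the logarithm there equals

$$\log\frac{d\mu}{d\bigotimes_i\mu_i}+\sum_{k<T}\sum_S\alpha_S\sum_{i\in S}\Big(w_k^{(i)\top}b_k^{(i,S)}+\tfrac12\big|b_k^{(i,S)}\big|^2\Big).$$

This is integrable. The terms containing $w_k$ have mean zero, because $w_k$ is independent of $(x_k,Y_k)$. The claim now follows from (10). ∎

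**Lemma 7.** *The estimate (8) satisfies $J_T^\star\le J_T(\delta)+\frac2\delta\sum_{k\le T}R_k$.*

*Proof.* Fix $k$, condition on $Y_{k-1}$, and omit $k$. Almost surely, $s$ has a finite conditional second moment. Step 1 is the differential form of the identity in [14]. We include its proof because we assume no moments of the block priors.

Step 1) For a probability measure $\sigma$, let

$$\psi(\tau,u)=\log\int e^{u^\top a-\tau|a|^2/2}\,\sigma(da).$$

Let $\sigma_y$ be the posterior given a measurement $y=u/\tau$ with noise covariance $I/\tau$. Its mean is $m=\nabla\psi$, and its second moment is $\Delta\psi+|m|^2=-2\partial_\tau\psi$.

Choose $b$ such that $\sigma\{|a|\le b\}\ge1/2$. By Jensen's inequality,

$$\exp\Big(\frac\tau2\int|a-y|^2d\sigma_y\Big)\le\Big(\int e^{-\tau|a-y|^2/2}d\sigma\Big)^{-1}\le2e^{\tau(|y|+b)^2/2}.$$

Thus, $\psi$, $\partial_\tau\psi$, $|\nabla\psi|^2$ and $\Delta\psi$ are $O(1+|u|^2)$, uniformly for $\tau\in[1-\delta,1]$. Take $u=\tau s+\sqrt\tau\,v$, with $v$ standard Gaussian. We may differentiate under the expectation and integrate by parts in $v$. This gives

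$$\frac d{d\tau}\mathbb E\psi(\tau,u)=\mathbb E\big[\partial_\tau\psi+s^\top m+\tfrac12\Delta\psi\big]=\tfrac12\mathbb E\big[|s|^2-|s-m|^2\big].\tag{11}$$

Step 2) Define $R(\tau)$ as the conditional version of $R_k$, with the current noise covariance changed to $I/\tau$ in the measurement and in all densities. By Lemma 17, $R(\tau)\ge0$. Each density is $e^{\psi(\tau,\tau y)}$ times a centered Gaussian density, and these Gaussian factors cancel in $R(\tau)$.

Let $e(\tau)$ be the minimum mean-square error of estimating $s$ from $y(\tau)$, and let

$$e^\star(\tau)=\sum_S\alpha_S\,\mathbb E\big|s^S-m^S(\tau,y^S(\tau))\big|^2.$$

Applying (11) to the true prior and to each block prior gives $2R'(\tau)=e^\star(\tau)-e(\tau)$. The function $e$ is nonincreasing. By (8) and convexity,

$$\mathbb E|s-\hat s|^2\le\frac1\delta\int_{1-\delta}^1e^\star(\tau)\,d\tau\le e(1-\delta)+\frac2\delta R(1).$$

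It remains to average over $Y_{k-1}$ and sum over $k$. ∎

**Theorem 8.** *Let $\kappa=\gamma^2\varepsilon/\delta$. For every network with gain at most $\gamma$, the filter of Section 4 satisfies*

$$J_T^\star\le\Big(J_T(\delta)+\frac{2\mathcal I}\delta\Big)\sum_{t=0}^{T-1}\kappa^t.$$

*Proof.* If $J^\star_{T-1}<\infty$, Lemmas 6 and 7 give $J_T^\star\le J_T(\delta)+2\mathcal I/\delta+\kappa J^\star_{T-1}$. Since $J_T(\delta)$ is nondecreasing in $T$, induction completes the proof. ∎

### 5.2. Test networks

We now construct networks whose outputs can be decoded from all the measurements together, but not from those in a neighborhood. They depend on an integer $n$, which tends to infinity with all other parameters fixed.

Consider finitely many independent *labels* $\theta_a$, each uniform on an alphabet of size $\lceil e^{nH_a}\rceil$. We call $H_a>0$ the *rate* of the label. A *probe* has a nonempty set $U$ of labels as its *scope*, and a *weight* $c>0$. It is the random vector

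$$\sqrt{2nc}\;\mathbf e_{\theta_U}+\text{standard Gaussian noise},$$

which has one coordinate for each possible value of $\theta_U$. Here $\mathbf e_{\theta_U}$ is the corresponding unit vector. The noises of different probes are independent of each other and of the labels. The *pattern* of a probe is the binary vector that marks its coordinates exceeding $(1-\zeta)\sqrt{2nc}$, where $\zeta>0$ is a small constant.

For a set $B$ of labels, let $H(B)=\sum_{a\in B}H_a$. Let $c^+(B)$ be the total weight of the probes whose scope meets $B$, and let $c^-(B)$ be that of the probes whose scope lies in $B$. A collection of labels, with probes on them, is

- *decodable* if $H(B)<c^+(B)$ for every nonempty $B$;
- *opaque* if $H(B)>c^-(B)$ for every nonempty $B$.

Lemma 18 in the Appendix justifies these names.

A *test network* is built as follows. Orient the edges of $G$. Each label is stored in the initial state of one node, and node $i$ uses one of its labels, $a(i,k)$, at time $k$.

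1. The output of node $i$ at time $k$ contains *ports*. A port of weight $c$ equals $\sqrt{2nc}\,\mathbf e_{\theta_{a(i,k)}}$, so its measurement is a probe of weight $c$. Each port is attached to at most one outgoing edge. Ports of weight zero are omitted.

2. The map $f^{(j)}$ stacks the ports attached to the edges entering $j$, multiplied by $\gamma$.

3. Suppose that, at time $k<T$, node $j$ receives the noisy input (3) from a port of node $i$ with weight $c$. It forms a matrix with one row for each value of $\theta_{a(j,k+1)}$. It places the input in the true row and fills the other rows with standard Gaussian entries taken from $\xi_k^{(j)}$. This matrix is a probe with scope $\{a(i,k),a(j,k+1)\}$ and weight $\gamma^2c$. We call it a *link probe*.

4. At time $k+1$, the output of node $j$ also contains a *report*, equal to $K_n$ times the pattern of this link probe.

Each port and each report has its own output coordinates, which are zero at all other times. If the reports have $N_n$ coordinates in total, we choose $K_n\ge1$ such that $N_nK_n^2e^{-(1-\delta)K_n^2/8}\le1/n$.

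Every output coordinate feeds at most one node. Hence, (4) holds with each $\Gamma_{ij}$ equal to $\gamma^2$ times a coordinate projection. Also, $\mathcal I=0$. If there is a port at time 1, then $J_T(\delta)\ge J_T(0)>0$.

**Lemma 9.** *In a test network, for small enough $\zeta$, the following hold.*

1. *The first term of (5) is at most $2n$ times the total weight of the ports at time 1.*
2. *Suppose that the labels of all ports at time $k$ belong to a decodable collection. Let its probes be chosen among the measurements of earlier ports, the link probes reported at time $k$, and the measurements of the ports at time $k$ with their weights multiplied by $1-\delta$. Then the $k$-th term of (5) is $o(n)$.*
3. *Suppose that $a(i,k)$ belongs to an opaque collection. Consider an estimate of $s_k^{(i)}$ that depends only on the probes of this collection and on variables independent of the collection. Its mean-square error is at least $2n(1-o(1))$ times the total weight of the ports of node $i$ at time $k$, uniformly over such estimates.*

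*Proof.* For the first claim, use the estimate zero.

For the second, rounding $y_k(1-\delta)$ recovers each report coordinate except with probability at most $e^{-(1-\delta)K_n^2/8}$. Hence, the reports are estimated with mean-square error $o(1)$, and all are correct with probability $1-o(1)$. Multiplying the measurement of a port in $y_k(1-\delta)$ by $\sqrt{1-\delta}$ gives a probe with the reduced weight. By Lemma 18, the labels are then decoded with probability $1-o(1)$. A failure produces a squared error $O(n)$ in the ports.

For the third, let $\pi$ be the posterior distribution of $\theta_{a(i,k)}$ given the probes. The minimum error for a port of weight $c$ is

$$2nc\Big(1-\mathbb E\sum_t\pi(t)^2\Big)\ge2nc\Big(1-\mathbb E\max_t\pi(t)\Big).$$

By Lemma 18, $\mathbb E\max_t\pi(t)\to0$. ∎

### 5.3. Minimax optimality of the one-round filter

The following is the main result of the paper.

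**Theorem 10.** *For every $\gamma>0$, $\delta\in(0,1)$, $\nu\ge1$ and $T\ge1$,*

$$\sup_G\varrho_T(G)=\sum_{t=0}^{T-1}\Big(\frac{\gamma^2}\delta\Big)^t,$$

*and the one-round filter guarantees this ratio. In particular, $\sup_{G,T}\varrho_T(G)$ equals $1/(1-\gamma^2/\delta)$ if $\gamma^2<\delta$, and is infinite otherwise.*

*Proof.* The upper bound is Theorem 8 with $\varepsilon\le1$. We prove the lower bound in four steps.

Step 1) Fix $0<\beta<\gamma^2/\delta$ and put $g_k=\beta^{k-1}$ for $k\le T$. Choose $\eta>0$, and then an integer $d\ge2$, such that

$$2\eta<(\gamma^2-\delta\beta)\min_kg_k,\qquad\frac{\gamma^2}{d}\max_kg_k<\eta.\tag{12}$$

Finite regular graphs of any degree at least two and arbitrarily large girth exist [17]. Take a connected $2d$-regular graph with girth larger than $2\nu T+3$. Orient it along an Euler tour, so that each node has $d$ incoming and $d$ outgoing edges.

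At time $k$, node $i$ uses a new label $(i,k)$ of rate $g_k+\eta$. It attaches a port of weight $g_k/d$ to each outgoing edge.

Step 2) Let $k\ge2$. Consider the labels of times $k-1$ and $k$, their ports, and the link probes between them. The weights of the ports at time $k$ are multiplied by $1-\delta$.

Let a nonempty set $B$ contain $b'$ labels of time $k-1$ and $b''$ labels of time $k$, and put $b=\max\{b',b''\}$. Then $H(B)$ exceeds the weight of the ports of $B$ by

$$\eta b'+(\eta+\delta g_k)b''\le(2\eta+\delta\beta g_{k-1})\,b<\gamma^2g_{k-1}b.$$

At least $db$ link probes meet $B$, and each has weight $\gamma^2g_{k-1}/d$. Hence, the collection is decodable. Lemma 9 gives

$$J_T(\delta)\le2n|V|+o(n).\tag{13}$$

Step 3) Fix a node $i$, and let $W$ be the ball of radius $\nu T+1$ around it. By the choice of girth, $W$ induces a tree. Consider the labels of the nodes in $W$, with all port measurements and link probes whose scopes lie among them. Up to time $T$, the estimates of node $i$ depend only on these probes and on independent variables.

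Regard the link probes as edges between labels. Distinct link probes at one label come from distinct edges of $G$. A cycle of link probes would therefore project to a closed walk without backtracking in the tree $W$, which is impossible. Thus, a nonempty set $B$ of labels contains the scopes of fewer than $|B|$ link probes. By (12), their total weight is less than $\eta|B|$. Since $H(B)$ exceeds the weight of the ports of $B$ by exactly $\eta|B|$, the collection is opaque.

Step 4) By Lemma 9, uniformly over all $\nu$-round protocols,

$$J_T^P\ge2n|V|\,(1-o(1))\sum_{k=1}^T\beta^{k-1}.$$

Divide by (13), let $n\to\infty$, and then let $\beta\uparrow\gamma^2/\delta$. ∎

### 5.4. The case when the graph is given

For edge weights $m_e\ge0$ and $S\subset V$, let $m^+(S)$ be the weight of the edges that meet $S$. Let $m^-(S)$ be the weight of those contained in $S$. For node weights $u_i$, write $u(S)=\sum_{i\in S}u_i$.

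**Lemma 11.** *Let $E\ne\emptyset$, $r\ge1$ and $\varepsilon=\varepsilon_G(r)$. Then $\varepsilon<1$, and there are $m_e\ge0$ and $u_i\ge0$, with $\sum_em_e=1$ and $u(V)=1-\varepsilon$, such that*

1. *$u(S)\ge m^-(S)$ for every $S$ of diameter at most $r$;*
2. *$u(B)\le(1-\varepsilon)\,m^+(B)$ for every $B\subset V$.*

*Proof.* The number $1-\varepsilon$ is the maximum of $t$ subject to $\alpha\ge0$, $\sum_{S\ni i}\alpha_S=1$ for all $i$, and $\sum_{S\supset e}\alpha_S\ge t$ for all $e$. Here $S$ ranges over the sets of diameter at most $r$. Giving each edge the weight $1/|E|$ and completing with single nodes shows that the maximum is positive.

The dual linear program minimizes $u(V)$ subject to $m\ge0$, $\sum_em_e=1$ and item 1. Take optimal solutions of both programs. Item 1 for single nodes gives $u\ge0$. Moreover,

$$u(V\setminus B)=\sum_S\alpha_S\,u(S\setminus B)\ge\sum_S\alpha_S\,m^-(S\setminus B)\ge(1-\varepsilon)\,m^-(V\setminus B).$$

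Subtracting this from $u(V)=1-\varepsilon$ gives item 2. ∎

**Theorem 12.** *For every graph $G$, and all $\gamma>0$, $\delta\in(0,1)$, $\nu\ge1$ and $T\ge2$,*

$$1+\frac{\gamma^2}\delta\,\varepsilon_G(2\nu+2)\ \le\ \varrho_T(G)\ \le\ \sum_{t=0}^{T-1}\Big(\frac{\gamma^2}\delta\,\varepsilon_G(\nu-1)\Big)^t.$$

*Proof.* The upper bound follows from Theorem 8 and Remark 5. A test network with one label of rate 2 and one unattached port of weight 1, at time 1, shows that $\varrho_T(G)\ge1$. We may therefore assume that $\varepsilon=\varepsilon_G(2\nu+2)>0$.

Step 1) Take $m$ and $u$ from Lemma 11, orient the edges arbitrarily, and fix $0<\eta<\varepsilon/3$. Let $m_i=m^+(\{i\})$, and let $b_i$ be the weight of the edges leaving $i$. Nodes with $m_i=0$ have $u_i=0$, and we give them zero output. Every other node has one label, which it uses at times 1 and 2. Its rate is

$$H_i=b_i+g_i+\gamma^2(u_i+\eta m_i),\qquad\text{where }\ g_i=\frac{\gamma^2(\varepsilon-3\eta)}{\delta(1-\varepsilon)}\,u_i.$$

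At time 1, a port of weight $m_e$ is attached to each edge $e$. At time 2, node $i$ has an unattached port of weight $g_i$. Later outputs are zero.

Step 2) Let $B$ be a nonempty set of labelled nodes. By Lemma 11 and the inequality $\sum_{i\in B}m_i\le2m^+(B)$,

$$H(B)-b(B)-(1-\delta)g(B)\le\gamma^2\big[(\varepsilon-3\eta)+(1-\varepsilon)+2\eta\big]m^+(B)<\gamma^2m^+(B).$$

The right side is the weight of the link probes that meet $B$. Hence, the collection available to the centralized filter at time 2 is decodable, and $J_T(\delta)\le2n+o(n)$.

Step 3) Let $W$ be the ball of radius $\nu+1$ around a labelled node $i$. By time 2, this node can receive only the reports of nodes within distance $\nu$. The corresponding link probes have scopes in $W$. The port measurements of nodes outside $W$ are independent of the labels and probes in $W$.

A nonempty set $B$ of labelled nodes in $W$ has diameter at most $2\nu+2$. Therefore,

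$$H(B)-b(B)-g(B)>\gamma^2u(B)\ge\gamma^2m^-(B),$$

and the collection on $W$ is opaque. By Lemma 9, every protocol has

$$J_T^P\ge2n(1-o(1))\big(b(V)+g(V)\big)=2n(1-o(1))\Big(1+\frac{\gamma^2(\varepsilon-3\eta)}\delta\Big).$$

Let $n\to\infty$ and then $\eta\to0$. ∎

Theorem 12 identifies the graphs on which communication removes the loss. A family of graphs has *property A* [18, 19] if, for every $\eta>0$, there is $r$ with the following property. Each graph in the family admits probability vectors $\chi_i$ on $V$, supported within distance $r$ of $i$, with $\|\chi_i-\chi_j\|_1\le\eta$ for all neighbors $i,j$.

**Corollary 13.** *Let $\gamma>0$.*

1. *For $\delta\in(0,1)$ and a family $\mathcal G$ of graphs, $\sup_{G\in\mathcal G}\sup_T\varrho_T(G)\to1$ as $\nu\to\infty$ if and only if $\mathcal G$ has property A.*
2. *For $\delta=0$ and $T\ge2$, we have $\varrho_T(G)=\infty$ for every connected graph of diameter larger than $2\nu+2$.*

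*Proof.* For the first claim, it is enough to show that property A is equivalent to $\sup_{G\in\mathcal G}\varepsilon_G(r)\to0$. Given a fractional partition with cut $\varepsilon$, choose a node in each block. Let $\chi_i$ put mass $\alpha_S$ on the chosen node of each $S\ni i$. Then $\|\chi_i-\chi_j\|_1\le2\varepsilon$ for neighbors. Conversely, take the nonempty sets $\{i:\chi_i(a)>t\}$, for $a\in V$ and $t>0$, weighted by $dt$. They form a fractional partition with diameter at most $2r$ and cut at most $\eta$.

For the second claim, take a shortest path of length $r+1$. Every block of diameter at most $r$ that contains its first node misses its last node. Summing over the edges of the path gives

$$\varepsilon_G(r)\ge\frac1{r+1}.\tag{14}$$

Since $J_T(0)\le J_T(\delta)$, the claim follows from Theorem 12 by letting $\delta\to0$. ∎

### 5.5. The case when the subsystems are linear

Suppose now that $x_1$ is Gaussian, the $\xi_k^{(i)}$ are centered Gaussian, and

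$$x_{k+1}^{(i)}=A^{(i)}x_k^{(i)}+B^{(i)}z_k^{(i)}+\sum_{j\in\mathcal N_i}L^{(i,j)}y_k^{(j)}+\xi_k^{(i)},$$

$$s_k^{(i)}=C^{(i)}x_k^{(i)},\qquad z_k^{(i)}=\sum_{j\in\mathcal N_i}M^{(i,j)}s_k^{(j)}+w_k^{(i)}.$$

The matrices may depend on time. Each block filter is then a Kalman filter, with estimates $\hat x^S_{k|l}$. We replace (8) by the plain average

$$\hat x^{\star(i)}_{k|l}=\sum_{S\ni i}\alpha_S\big[\hat x^S_{k|l}\big]^{(i)},\qquad\hat s_k^{(i)}=C^{(i)}\hat x_{k|k}^{\star(i)}.\tag{15}$$

**Theorem 14.** *If $2\gamma^2\varepsilon<1$, then, for every $T$, the filter (15) satisfies*

$$J_T^\star\le\frac{J_T(0)+4\mathcal I}{1-2\gamma^2\varepsilon}.$$

*Proof.* Given $Y_{k-1}$, the densities $p_k$ and $q_k^S$ are Gaussian, with covariances at least $I$. Hence, $\prod_S(q_k^S)^{\alpha_S}=c\,\bar q$, where $\bar q$ is a Gaussian density with inverse covariance at most $I$. By Lemma 17, $c\le1$. It follows that $R_k\ge\mathbb E\,D(p_k\|\bar q)$.

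The Kalman update of the output of block $S$ can be written as $y_k^S+\nabla\log q_k^S(y_k^S)$. Therefore,

$$\hat s_k=y_k+\nabla\log\bar q(y_k),\qquad\mathbb E(s_k\mid Y_k)=y_k+\nabla\log p_k(y_k).$$

By orthogonality, Lemma 19 and Lemma 6,

$$J_T^\star-J_T(0)=\sum_{k\le T}\mathbb E\big|\hat s_k-\mathbb E(s_k\mid Y_k)\big|^2\le4\sum_{k\le T}R_k\le4\mathcal I+2\gamma^2\varepsilon J^\star_{T-1}.$$

All terms are finite, and $J_{T-1}^\star\le J_T^\star$. ∎

Under observability, the comparison extends to the whole state. For block $S$, let $A^S$, $B^S$ and $C^S$ be the block diagonal system matrices, and let $M^S=[M^{(i,j)}]_{i,j\in S}$. Let $K_t^S$ be its Kalman gain and $\Lambda_t^S$ its inverse innovation covariance. Put

$$F_t^S=(A^S+B^SM^SC^S)(I-K_t^SC^S).$$

For an integer $\ell\ge1$, let $\mathcal O_k^S$ stack the matrices $(\Lambda_t^S)^{1/2}C^SF^S_{t-1}\cdots F^S_k$, for $k\le t<k+\ell$.

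**Proposition 15.** *Let $\hat x_{k|k-1}$ be the centralized Kalman prediction. If $(\mathcal O_k^S)^\top\mathcal O_k^S\ge cI$ for some $c>0$ and all $k$ and $S$, then*

$$\sum_{k=1}^{T-\ell+1}\mathbb E\big|\hat x_{k|k-1}-\hat x^\star_{k|k-1}\big|^2\le\frac{4\ell}c\big(\mathcal I+\gamma^2\varepsilon J^\star_{T-1}\big).$$

*Proof.* Let $d_k^S=[\hat x_{k|k-1}]^S-\hat x^S_{k|k-1}$.

Step 1) Recenter each $q_k^S$ at the true conditional mean of $y_k^S$. This lowers $R_k$ by $\frac12\sum_S\alpha_S\mathbb E|C^Sd_k^S|^2_{\Lambda_k^S}$, and the result is still nonnegative by Lemma 17. Hence,

$$\sum_S\alpha_S\,\mathbb E|C^Sd_k^S|^2_{\Lambda_k^S}\le2R_k.\tag{16}$$

Step 2) Fix $S$ and omit it from the notation. Let $b_t$ stack the vectors $b_t^{(i,S)}$ of (10). The prediction error $e_t=x_t-\hat x^S_{t|t-1}$ of the block satisfies

$$e_{t+1}=F_te_t+B(b_t+w_t)+\xi_t-(A+BMC)K_tv_t.$$

Let $\mathcal M$ be the linear map that this recursion defines from $(w_t)_{k\le t<k+\ell-1}$ to the normalized innovations at times $k\le t<k+\ell$. In the model used by the block, these innovations have covariance $I$, and $w$ is independent of the other sources. Thus, $\|\mathcal M\|\le1$.

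We have $\mathbb E(e_t\mid Y_{t-1})=d_t$. Conditioning the recursion on $Y_{k-1}$ therefore gives

$$\mathcal O_kd_k=\mathbb E\Big[\big(\Lambda_t^{1/2}Cd_t\big)_t-\mathcal M\,(b_t)_t\ \Big|\ Y_{k-1}\Big].$$

Consequently,

$$c\,\mathbb E|d_k|^2\le2\sum_{t=k}^{k+\ell-1}\mathbb E|Cd_t|^2_{\Lambda_t}+2\sum_{t=k}^{k+\ell-2}\mathbb E|b_t|^2.$$

Sum over $k$, and over $S$ with weights $\alpha_S$. By (16), (10) and Lemma 6, the right side sums to at most $4\ell(\mathcal I+\gamma^2\varepsilon J^\star_{T-1})$. Convexity in (15) completes the proof. ∎

**Remark 16.** Suppose that the subsystems, including their noise and initial covariances, are taken from a finite list of time-invariant models with $(A^{(i)},C^{(i)})$ observable. Then $\ell$ and $c$ can be chosen to depend only on this list and on $\gamma$. Indeed, $\|M^S\|\le\gamma$. A predictor whose gain is $B^SM^S$ plus local stabilizing gains has stable, block diagonal error dynamics. This bounds the block Kalman covariances uniformly. Hence, $\Lambda_t^S$ is bounded below, and $F_t^S$ differs from $A^S$ by a bounded output injection. The outputs of $A^S$ over $\ell$ steps are then bounded linear combinations of those of $F_t^S$, which gives the required lower bound.

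## 6. Examples

Two families of graphs illustrate Theorem 12. In both, $T\ge2$.

**Grids.** Let $G$ be a box in $\mathbb Z^D$ with diameter larger than $2\nu+2$. Tile the lattice by cubes of side $\ell=\lceil\nu/D\rceil$, and give each of the $\ell$ diagonal shifts of this tiling the weight $1/\ell$. The blocks have diameter at most $\nu-1$, and each edge is cut in exactly one shift. Thus, $\varepsilon_G(\nu-1)\le D/\nu$. Together with (14), this gives, for $\nu>D\gamma^2/\delta$,

$$1+\frac{\gamma^2}{\delta(2\nu+3)}\le\varrho_T(G)\le\Big(1-\frac{D\gamma^2}{\delta\nu}\Big)^{-1}.$$

For fixed $D$, $\gamma$ and $\delta$, the worst-case loss on large grids therefore has exact order $1/\nu$, whatever the strength of the coupling. For linear Gaussian subsystems, Theorem 14 gives the factor $(1-2D\gamma^2/\nu)^{-1}$ without latency, when $\nu>2D\gamma^2$.

**Graphs of large girth.** Let $G$ be $d$-regular, with $d\ge3$ and girth larger than $4\nu+5$. Every set of diameter at most $2\nu+2$ induces a forest. Any fractional partition into such sets therefore has $(1-\varepsilon)|E|\le\sum_S\alpha_S|S|=|V|$. Hence,

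$$\varrho_T(G)\ge1+\frac{\gamma^2}\delta\Big(1-\frac2d\Big).$$

Even among graphs of degree three, no fixed number of rounds removes the loss.

## 7. Conclusion

We considered arbitrary subsystems with Gaussian sensor and input noises, coupled through their measurements and, with gain $\gamma$, through their true outputs. For independent initial states, we found the exact minimax ratio between the total output errors of distributed filtering and of centralized filtering with latency $\delta$. One exchange per time step achieves it. The ratio is bounded uniformly over graphs and horizons exactly when $\gamma^2<\delta$. Additional rounds remove the loss exactly on families of graphs with property A.

The bounds concern sums over nodes and times, and do not address the cost of computing the local nonlinear filters. The lower bounds use specially designed subsystems with large output dimension, so narrower classes of subsystems may admit better guarantees. We have not determined the exact ratio for a given graph, or the best constant in Theorem 14.

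## Appendix. Some lemmas

**Lemma 17** (Finner [16]). *Let $\lambda_i$, $i\in V$, be $\sigma$-finite measures, and let $(\alpha_S)$ be a fractional partition. If each measurable function $F_S\ge0$ depends only on the coordinates in $S$, then*

$$\int\prod_SF_S^{\alpha_S}\,d\bigotimes_{i\in V}\lambda_i\le\prod_S\Big(\int F_S\,d\bigotimes_{i\in S}\lambda_i\Big)^{\alpha_S}.$$

**Lemma 18.** *Let $n\to\infty$.*

1. *In a decodable collection, for small enough $\zeta$, all labels can be recovered from the patterns with probability $1-o(1)$.*
2. *In an opaque collection, the best probability of guessing any given label from the probes is $o(1)$.*

*Proof.* For the first claim, accept a candidate $\theta'$ if its coordinate is marked in every pattern. The true $\theta$ is accepted with probability $1-o(1)$. At most $2^{|B|}e^{nH(B)}$ candidates differ from $\theta$ exactly on a nonempty set $B$. In each probe that meets $B$, the coordinate of such a candidate is pure noise. By the Gaussian tail bound, the candidate is accepted with probability at most $e^{-(1-\zeta)^2nc^+(B)}$. A union bound proves the claim.

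For the second claim, let $\mathbb E_0$ denote expectation when all probes are pure noise. For a probe $O$ of weight $c$, write $O(\theta)$ for the coordinate selected by $\theta$. Its truncated likelihood ratio is

$$l_O(\theta)=e^{\sqrt{2nc}\,O(\theta)-nc}\ \mathbf 1\big\{O(\theta)\le(1+\eta)\sqrt{2nc}\big\},$$

where $\eta>0$ is small. We have $\mathbb E_0l_O(\theta)\le1$ and $l_O(\theta)\le e^{(1+2\eta)nc}$. Put $L(\theta)=\prod_Ol_O(\theta)$.

If $\theta$ and $\theta'$ agree exactly on $B$, they select distinct, and hence independent, coordinates in every probe whose scope is not contained in $B$. Thus,

$$\mathbb E_0\,L(\theta)L(\theta')\le e^{(1+2\eta)nc^-(B)}.$$

The fraction of pairs that agree on $B$ is at most $e^{-nH(B)}$.

Fix a label $a$, and let $L_t$ be the average of $L(\theta)\mathbf 1\{\theta_a=t\}$ over all $\theta$. Under the true law, the truncation removes probability $o(1)$. Hence, any guess of $\theta_a$ is correct with probability at most

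$$o(1)+\mathbb E_0\max_tL_t\le o(1)+\Big(\sum_t\mathbb E_0L_t^2\Big)^{1/2}\le o(1)+\Big(\sum_{B\ni a}e^{-n[H(B)-(1+2\eta)c^-(B)]}\Big)^{1/2}.$$

For small $\eta$, this tends to zero. ∎

**Lemma 19.** *If $p$ and $q$ are Gaussian densities with covariances at least $I$, then*

$$\int|\nabla\log p-\nabla\log q|^2\,p\le4D(p\|q).$$

*Proof.* Let $\Omega$ be the covariance of $p$, let $\Lambda$ be the inverse covariance of $q$, and let $m$ be the difference of the means. Put $W=\Omega^{1/2}\Lambda\Omega^{1/2}$, with eigenvalues $\rho_a$. The left side equals

$$\operatorname{tr}\big[(I-W)\Omega^{-1}(I-W)\big]+|\Lambda m|^2,$$

while $2D(p\|q)=\sum_a(\rho_a-1-\log\rho_a)+|m|_\Lambda^2$.

Since $\Lambda\le I\le\Omega$, we have $|\Lambda m|^2\le|m|^2_\Lambda$, $\Omega^{-1}\le I$ and $\Omega^{-1}\le W^{-1}$. In an eigenbasis of $W$, the trace is therefore at most $\sum_a(1-\rho_a)^2/\max\{1,\rho_a\}$. Finally,

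$$\rho-1-\log\rho=\int_1^\rho\frac{t-1}t\,dt\ge\frac{(\rho-1)^2}{2\max\{1,\rho\}}.\qquad∎$$
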